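# On the Average Case Suboptimality of Greedy Facility Location: A Short Proof by Parity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy algorithms for metric facility location come with constant factor guarantees, and one might hope that on random instances the factor tends to 1. Flaxman, Frieze and Vera showed that it does not, for two algorithms of Jain, Mahdian, Markakis, Saberi and Vazirani and one of Mahdian, Ye and Zhang. Their instances consist of $n$ uniform points in the unit square, with $\ell_\infty$ distances and opening cost $n/(6m^3)$, where the integer $m$ tends to infinity and is $o(\sqrt{n/\log n})$.

We give a short, self-contained proof of their theorem, with an explicit constant and for every way of breaking ties. The original proof describes the Voronoi cells of all near optimal solutions. We replace that description by one application of weak duality, in which the dual variables alternate along strips of odd length.

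**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Facility Location, Greedy Algorithms, Probabilistic Analysis, Duality

## 1. INTRODUCTION

A worst-case guarantee says little about how an algorithm behaves on ordinary inputs. One way to learn more is to analyze the algorithm on a random instance. We revisit such an analysis and show that it can be reduced to a parity argument.

An instance of the uncapacitated facility location problem with uniform opening costs consists of cities, possible facilities, a metric $d$ and a number $f>0$. One seeks a nonempty set $F$ of facilities minimizing
$$c(F)=f|F|+\sum_{X}d(X,F),$$
where $X$ runs over the cities and $d(X,F)=\min_{y\in F}d(X,y)$.

Constant factor approximation for the metric problem began with Shmoys, Tardos and Aardal [9]. The greedy algorithms $H_1$ and $H_2$ of Jain et al. [4] have factors 1.861 and 1.61, and the refinement $H_3$ of Mahdian, Ye and Zhang [7] has factor 1.52. Li [6] later obtained 1.488, and recent work (see [3]) reaches the hardness threshold $1.463\ldots$ of Guha and Khuller [2]. On the probabilistic side, Flaxman, Frieze and Vera [1] studied $H_1,H_2,H_3$ on random points in a square, and Klootwijk and Manthey [5] studied a different heuristic on random shortest path metrics. Our subject is the main theorem of [1], for which we know of no proof by other authors. All comparisons below are with the conference version of [1].

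### 1.1 Random model

Let $\mathcal X=\{X_1,\dots,X_n\}$ be independent uniform points of $[0,1]^2$, each serving as both a city and a possible facility. The metric $d$ is the $\ell_\infty$ distance, and $f=n/(6m^3)$, where $m=m(n)$ is an integer with
$$m\to\infty,\qquad m=o\big(\sqrt{n/\log n}\big).\tag{1}$$
Write $OPT$ for the minimum cost and $Z_i$ for the cost of the output of $H_i$. An event holds **whp** if its probability tends to 1 as $n\to\infty$.

**THEOREM 1.** *Assume (1), and let $\epsilon=10^{-20}$. For $i=1,2,3$, and however the algorithms break ties,* **whp**
$$\frac{Z_i}{OPT}\ge 1+\epsilon .$$

This is Theorem 1 of [1], where $\epsilon$ is left unspecified. The condition $m\to\infty$ is implicit there: the proof repeats an event of constant probability in $\Omega(m^2)$ regions to reach a conclusion that holds **whp**. The condition cannot simply be omitted, since the statement is false for $m=1$ (see Section 3.3).

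Multiplying all distances and opening costs by $2m$ changes neither the choices of the algorithms nor the ratios $Z_i/OPT$. We work in these units from now on. The points then lie in a square $Q$, with density $\lambda$, where
$$Q=[0,2m]^2,\qquad \lambda=\frac{n}{4m^2},\qquad f=\frac43\lambda,\qquad \frac{\lambda}{\log n}\to\infty .$$
We write $a_+=\max\{a,0\}$ and $N(A)=|\mathcal X\cap A|$. The closed ball $B(y,r)$ is a square of side $2r$. All rectangles are axis-parallel.

### 1.2 Outline

Section 2 recalls the algorithms and lists the three properties of them that we use. Section 3 proves two simple lemmas, shows that $OPT=(1+o(1))n$, and records weak duality. In Section 4.1 we show that any solution pays extra for pairs of facilities that lie about 13 units apart in a row. In Section 4.2 we show that the algorithms open many such pairs. The only outside result needed is Chernoff's bound.

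Several ideas come from [1]: the grid solution and the constant dual solution, potential funds and earliest opening times, the use of a torus for symmetry, and the plan of finding two independent early facilities at an awkward distance. Alternating signs are the classical chessboard argument for tilings; see for example [10].

The new step is Lemma 3, which uses the chessboard coloring to perturb the dual solution. It takes the place of Lemmas 3–5 of [1], with their quantized Voronoi cells, quasi-squares, auxiliary linear programs and convexity estimates. It also removes the geometric case analysis that ends that paper.

## 2. APPROXIMATION ALGORITHMS

**Approximation Algorithm 1** ($H_1$, [4])

(a) A clock $t$ starts at 0, with no facility open and no city connected. At time $t$, an unconnected city $X$ offers $(t-d(X,y))_+$ to each unopened facility $y$. Connected cities offer nothing.

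(b) While some city is unconnected, advance the clock and process the following events, taking simultaneous events in any order.

1. If an unconnected city is at distance $t$ from an open facility, connect it to that facility.
2. If the offers to an unopened facility total $f$, open it and connect to it the cities that made positive offers.

**Approximation Algorithm 2** ($H_2$, [4])

Proceed as above, except that a city $X$ connected to $\pi(X)$ offers $y$ the amount $(d(X,\pi(X))-d(X,y))_+$ that it would save by switching.

**Approximation Algorithm 3** ($H_3$, [7])

(a) Run Algorithm 2 with opening cost $1.504f$.

(b) Greedily open further facilities to lower the true cost. No facility is closed.

Fix one of the algorithms. Put $g=f$ for $H_1$ and $H_2$, and $g=1.504f$ for $H_3$. For $H_3$, all references to time concern phase (a). We need only the following facts, the second of which follows from the first and the definition of the offers.

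**(G1)** A city that is connected at time $t$ is within distance $t$ of its facility.

**(G2)** At time $t$, a city $X$ offers an unopened facility $y$ at most $(t-d(X,y))_+$, with equality if $X$ is unconnected.

**(G3)** A facility opens when its offers total $g$, and it then belongs to the output.

If the algorithm outputs the set $F$, then $Z_i\ge c(F)$, however it assigns the cities. We compare it with the following rule, essentially the one in [1].

**Trivial Heuristic**

Let $C$ be the set of $m^2$ points of $Q$ whose coordinates are odd integers. Open a nearest city to each point of $C$.

The squares $B(y,1)$, $y\in C$, tile $Q$. Informally, the greedy algorithms fail because they start laying such tiles in many places independently. Two tiles in a row whose centers are an odd distance apart leave a gap that tiles of side 2 cannot fill.

## 3. AN ASYMPTOTICALLY OPTIMAL SOLUTION

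### 3.1 Some simple lemmas

**LEMMA 1.** **Whp**, *uniformly over all rectangles $R$ with sides at most 4,*
$$N(R)=\lambda\big(\operatorname{area}(R\cap Q)+o(1)\big).$$

**Proof** Chernoff's bound states that a binomial variable with mean $\mu$ lies outside $(1\pm\theta)\mu$ with probability at most $2e^{-\theta^2\mu/3}$, for $0<\theta\le1$.

Let $k=\lfloor(\lambda/\log n)^{1/5}\rfloor$, so that $k\to\infty$, and cut $Q$ into $nk^2/\lambda\le n$ cells of side $1/k$. The probability that some cell fails to hold $(1\pm1/k)\lambda/k^2$ cities is at most
$$2ne^{-\lambda/(3k^4)}\le 2n^{1-k/3}=o(1).$$
Each $R\cap Q$ lies between two unions of cells whose areas are bounded and differ by $O(1/k)$. The lemma follows, with error $O(1/k)$. □

Call this event $\mathcal E$. All error terms derived from it are uniform in the points and sets involved.

Following [1], define the *potential funds* of $y\in Q$ at time $t$ by
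$$P(y,t)=\sum_X(t-d(X,y))_+=\int_0^tN(B(y,r))\,dr .$$
On $\mathcal E$, for $0\le t\le2$,
$$P(y,t)=\lambda\left(\int_0^t\operatorname{area}(B(y,r)\cap Q)\,dr+o(1)\right)\le(t^3+o(1))f,\tag{2}$$
with equality in the last step if $B(y,t)\subseteq Q$.

For a city $y$, the function $P(y,\cdot)$ increases strictly and continuously from 0 to $\infty$. Define its *earliest opening time* $T(y)$ by $P(y,T(y))=g$. This is also the radius used by Mettu and Plaxton [8]. By (G2) and (G3), $y$ cannot open before time $T(y)$.

The next lemma serves only to deal with ties.

**LEMMA 2.** *Almost surely there are no distinct cities $X,y,z$ with*
$$d(X,y)<T(y)=T(z)\le d(X,z).$$

**Proof** Fix the indices of the three cities, and condition on all points except $X$. Suppose that the relation holds, and put $t=T(z)$. As $X$ contributes nothing to $P(z,t)$, the other points determine $t$. As $X$ contributes $t-d(X,y)$ to $P(y,t)=g$, they also determine $d(X,y)$. But $d(X,y)$ takes any prescribed value with probability 0. □

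### 3.2 An upper bound on OPT

Assume $\mathcal E$. Since the squares $B(y,1)$, $y\in C$, tile $Q$, every city satisfies $d(X,C)=1-\sum_{y\in C}(1-d(X,y))_+$. By (2),
$$\sum_Xd(X,C)=n-\sum_{y\in C}P(y,1)=n-(1+o(1))m^2f .$$
By Lemma 1, every point of $C$ has a city within distance $o(1)$. So the connection cost of the Trivial Heuristic differs from this sum by $o(n)$. Its opening cost is $m^2f=n/3$, and hence
$$OPT\le(1+o(1))n.\tag{3}$$

### 3.3 Lower bounds from the dual

For any function $u:\mathcal X\to\mathbb R$, put $P_u(y)=\sum_X(u(X)-d(X,y))_+$. If $F\subseteq\mathcal X$ is nonempty, then
$$d(X,F)\ge u(X)-\sum_{y\in F}(u(X)-d(X,y))_+,$$
as one sees by keeping only the term of a nearest $y$. Summing over the cities gives weak duality, in a form that does not require $u$ to be feasible:
$$c(F)\ge\sum_Xu(X)+\sum_{y\in F}\big(f-P_u(y)\big).\tag{4}$$

For example, take $u\equiv1$. On $\mathcal E$, (2) and (4) give $c(F)\ge n-o(1)f|F|\ge n-o(1)c(F)$. Thus $OPT=(1+o(1))n$, and the Trivial Heuristic is asymptotically optimal.

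*Remark (not used below).* Nothing so far needs $m\to\infty$. Suppose that $m=1$, and assume $\mathcal E$. The integral in (2) is continuous in $(y,t)$. For $t\le1$ it reaches $4/3$ only when $t=1$ and $y$ is the center of $Q$, and at the center it exceeds $4/3$ for $t>1$. So $H_1$ opens its first facility at time $1+o(1)$, within $o(1)$ of the center. All but $o(n)$ cities connect at once. The others connect by time 2, and cannot raise the $f=n/3$ needed for a second facility. As in Section 3.2, $Z_1=(1+o(1))n$, so $Z_1/OPT=1+o(1)$ in this case.

## 4. PROOF OF MAIN THEOREM

Place a grid of
$$K=\lfloor 2m/26\rfloor\,\lfloor 2m/13\rfloor=(1+o(1))\frac{n}{338\lambda}$$
rectangles of width 26 and height 13 in $Q$, and call them *dominoes*. Each domino consists of two $13\times13$ *blocks*. We use 13 because it is odd and leaves enough room for the proof of Lemma 5.

A domino is *bad* for $F$ if the centers of both its blocks are within distance $1/3$ of $F$.

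### 4.1 Properties of solutions with many bad dominoes

**LEMMA 3.** *Assume $\mathcal E$, and fix $0<\eta<1$. If a nonempty set $F\subseteq\mathcal X$ has $D$ bad dominoes, then*
$$\big(1+12\eta^2+o(1)\big)\,c(F)\ \ge\ n+\left(\tfrac13-o(1)\right)\eta\lambda D .$$

**Proof** In each bad domino, choose coordinates that put the block centers at $(0,0)$ and $(13,0)$. Cut the strip $[0,13]\times[-\frac12,\frac12]$ into 13 unit squares, and let $\phi$ take the values $\pm1$ on them in the pattern
$$-\ +\ -\ +\ -\ +\ -\ +\ -\ +\ -\ +\ -$$
Put $\phi=0$ outside these $D$ strips. We apply (4) with $u=1+\eta\phi$. The integral of $\phi$ over each strip is $-1$, so Lemma 1 gives
$$\sum_Xu(X)=n-(1+o(1))\eta\lambda D.\tag{5}$$

Let $w(y)=-\int_{B(y,1)}\phi$. A square $B(y,1)$ meets at most one strip. If it meets one, the intersection is a rectangle $I\times J$, where $I$ has length 2 or contains an end of $[0,13]$. In the first case the signs cancel. In the second, at least half of the rectangle is negative, because both ends of the strip are negative. So $w(y)\ge0$ for every $y$.

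If $y=(y_1,y_2)$ is within $1/3$ of $(0,0)$, then $I=[0,1+y_1]$ and $J=[-\frac12,\frac12]$, so $w(y)=1-|y_1|\ge2/3$. By symmetry, $w\ge2/3$ also within $1/3$ of $(13,0)$. Each strip has a member of $F$ near each end, and so
$$\sum_{y\in F}w(y)\ge\frac43D.\tag{6}$$

To bound $P_u$, note that for real $a,b$ with $|b|\le\eta$,
$$(a+b)_+\le a_++b\,\mathbf 1[a\ge0]+\eta\,\mathbf 1[|a|<\eta].$$
Indeed, equality holds if $|a|\ge\eta$. The right side is $a+b+\eta$ if $0\le a<\eta$, and it is $\eta$ if $-\eta<a<0$.

Take $a=1-d(X,y)$ and $b=\eta\phi(X)$, and sum over the cities. The frame $B(y,1+\eta)\setminus B(y,1-\eta)$ has area $16\eta$, so Lemma 1 and (2) give
$$\begin{aligned}
P_u(y)&\le P(y,1)+\eta\sum_{X\in B(y,1)}\phi(X)+\eta\,N\big(B(y,1+\eta)\setminus B(y,1-\eta)\big)\\
&\le f-\eta\lambda w(y)+(16\eta^2+o(1))\lambda .
\end{aligned}\tag{7}$$
Substituting (5), (6) and (7) into (4), and using $16\lambda=12f$, we obtain
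$$c(F)\ge n+\left(\tfrac43-1-o(1)\right)\eta\lambda D-(12\eta^2+o(1))f|F| .$$
The lemma follows because $f|F|\le c(F)$. □

### 4.2 Properties of solutions found by the greedy algorithms

Make each block $S$ into a torus by identifying opposite sides. For a city $y\in S$, define $P_S(y,t)$ and $T_S(y)$ in the same way as $P(y,t)$ and $T(y)$, but using only the cities of $S$ and the $\ell_\infty$ distance on this torus. The *leader* of a nonempty block is its city with least $T_S$, the smallest index being chosen in a tie. A block is *centered* if it has a leader within distance $1/4$ of its center.

**LEMMA 4.** **Whp** *at least $6\cdot10^{-9}\,n/\lambda$ dominoes have both blocks centered.*

**Proof** Condition on which indices $j$ have $X_j$ in which block. By Lemma 1, **whp** no block is empty, so consider any such assignment. Given only the assignment, the cities in the blocks are independent, and each is uniform in its block. In particular, the leaders of different blocks are independent.

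Translate all cities of a block by a fixed vector on its torus. This preserves their joint distribution and their distances on the torus, and it moves the leader by the same vector. The position of the leader thus has a translation invariant distribution, so it is uniform.

Each block is therefore centered with probability $(1/2)^2/13^2=26^{-2}$, and the number of dominoes in question is binomial with parameters $K$ and $26^{-4}$. Since $m\to\infty$, we have $K\to\infty$, and this number is $(1+o(1))26^{-4}K$ **whp**. Finally, $26^{-4}/338>6\cdot10^{-9}$. □

**LEMMA 5.** *Assume $\mathcal E$ and the conclusion of Lemma 2, and let $n$ be large. Then the algorithm opens a facility within distance $1/3$ of the center of every centered block.*

**Proof** Let $y$ be the leader of a centered block $S$, and put $t=T(y)$. Call a city $z$ *near* if $d(y,z)\le4$. In particular, $y$ is near.

If $z$ is near, then $B(z,2)$ lies in the interior of $S$, since $\frac14+4+2<\frac{13}2$. Hence $P_S(z,s)=P(z,s)$ for $s\le2$. Moreover $P(z,\frac12)<g<P(z,2)$ by (2), so $T_S(z)=T(z)\in(\frac12,2)$. As $y$ is the leader, we conclude that
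$$\tfrac12<t<2,\qquad\text{and}\qquad T(z)\ge t\ \text{ for every near }z.\tag{8}$$

Some near facility opens at or before time $t$. Suppose not. Since $2t<4$, (G1) shows that all cities of $B(y,t)$, including $y$, remain unconnected through time $t$. So the algorithm is still running after the events of time $t$, and by (G2) the offers to $y$ total $P(y,t)=g$. Then $y$ opens at time $t$, a contradiction.

Let $z$ be such a facility. It cannot open before $T(z)$, so (8) gives $T(z)=t=T(y)$. Suppose that $d(y,z)>1/12$. As $t>1/2$, the set
$$\{x: d(x,y)<t\le d(x,z)\}\subseteq S$$
then contains an open rectangle with sides $1/12$ and 1. This rectangle holds $(1/12+o(1))\lambda>2$ cities. One of them differs from $y$ and $z$, contrary to Lemma 2. So $d(y,z)\le1/12$, and $z$ is within $\frac14+\frac1{12}=\frac13$ of the center. □

**Proof of Theorem 1** The conclusions of Lemmas 1, 2 and 4 hold together **whp**; assume that they do. Let $F$ be the output of $H_i$, and put $\eta=10^{-10}$. By Lemmas 4 and 5 and (G3), the number $D$ of dominoes that are bad for $F$ satisfies $\lambda D\ge60\eta n$. Lemma 3 and (3) now give, for large $n$,
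$$\frac{Z_i}{OPT}\ge\frac{c(F)}{(1+o(1))n}\ge\frac{1+20\eta^2}{1+12\eta^2}-o(1)\ge1+\eta^2=1+\epsilon.\qquad\square$$

## 5. REFERENCES

[1] A. D. Flaxman, A. M. Frieze and J. C. Vera, On the average case performance of some greedy approximation algorithms for the uncapacitated facility location problem, *Proc. of the 37th Annual ACM Symposium on Theory of Computing* (2005) 441-449. Journal version: *Combinatorics, Probability and Computing* 16 (2007) 713-732.

[2] S. Guha and S. Khuller, Greedy strikes back: improved facility location algorithms, *Journal of Algorithms* 31 (1999) 228-248.

[3] M. Hajiaghayi, M. Mahdian and V. Mirrokni, Metric facility location at the approximation threshold, arXiv:2611.35229 (2026).

[4] K. Jain, M. Mahdian, E. Markakis, A. Saberi and V. V. Vazirani, Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP, *Journal of the ACM* 50 (2003) 795-824.

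[5] S. Klootwijk and B. Manthey, Probabilistic analysis of facility location on random shortest path metrics, arXiv:1903.11980 (2019).

[6] S. Li, A 1.488 approximation algorithm for the uncapacitated facility location problem, *Information and Computation* 222 (2013) 45-58.

[7] M. Mahdian, Y. Ye and J. Zhang, Improved approximation algorithms for metric facility location problems, *Proc. of the 5th Intl. Workshop on Approximation Algorithms for Combinatorial Optimization* (2002) 229-242.

[8] R. R. Mettu and C. G. Plaxton, The online median problem, *SIAM Journal on Computing* 32 (2003) 816-832.

[9] D. B. Shmoys, É. Tardos and K. Aardal, Approximation algorithms for facility location problems, *Proc. of the 29th Annual ACM Symposium on Theory of Computing* (1997) 265-274.

[10] S. Wagon, Fourteen proofs of a result about tiling a rectangle, *American Mathematical Monthly* 94 (1987) 601-617.
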